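# Learning the Prior without Independent Worlds

Claude

*Autonomous unpublished manuscript*

Minimal peer prediction asks agents for their signals and nothing else. Mechanisms that do this without knowing the prior learn it from other tasks, and their guarantees rest on the tasks being independent. This rules out tracking polls and the reviews of a single seller. We remove the independence assumption by giving one mechanism, with payments in $[0,1]$, that is exactly truthful for every subjective belief under which the signals form a stationary sequence. It handles any finite number of signals, may publish all reports, and needs neither a mixing condition nor a belief change bound. Incentives are strict under stochastic relevance, and payments approach those of the classical method with a known prior. Each score is computed in finite time, but a continuing audit may later void it. We prove that an open account of this kind is unavoidable. For a stream of only $N$ agents, a variant has incentive error $\exp(-\Omega(N/\log^3 N))$ on every sequence of signals.

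## 1. INTRODUCTION

We study a single stream of agents, each of whom observes one signal and is asked to report it. The agents might be the successive customers of a seller, the respondents to a tracking poll, or workers labeling consecutive frames of a video. The underlying state changes in a way that the designer does not know and about which the agents may disagree. Earlier reports may be on public display.

Witkowski and Parkes [2013] showed that a mechanism can be *minimal*, meaning that it asks only for signals, and still allow subjective priors. Their mechanism learns the prior from hidden reports on other, independent tasks, which they call *worlds*. They asked what can be done in an opinion poll, where all reports concern one world.

We show that stationarity can replace independent worlds. Our main result, Theorem 5.3, is a minimal mechanism with three properties:

- Truthful reporting is an exact best response for every agent, every stationary belief, and every history that she considers possible.
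- For ergodic beliefs that rule out no signal, the incentive is strict whenever a designer who knew the belief could make it strict.
- Wherever the classical known-prior method has incentives bounded away from zero, our payments converge to its payments.

If payment could wait forever, the ergodic theorem would reveal the prior. No finite sample is reliable, however. Any stretch of data is a fluke under some stationary belief, and the estimation error may be correlated with the agent's own signal. We therefore score each agent provisionally and then *audit* the score, by checking whether the same rule would have rewarded honesty for later agents. The audit is designed so that its own errors can never make a lie profitable. It has no deadline, and we prove that no bounded mechanism with these guarantees can have one, even a deadline chosen from the data.

Section 2 sets out the model and Section 3 collects the tools. Section 4 develops the audit, and Section 5 combines it with a learned prior. Section 6 treats final payments, finite streams, and polls whose world never changes. Section 7 concludes.

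### Related Work

The closest work is that of Witkowski and Parkes [2013], from whom we take the idea that each agent expects the mechanism to learn her own prior. Their theorem assumes binary signals, independent worlds, private reports, and a known lower bound on how far a signal moves beliefs. Radanovic and Faltings [2015] and Kamble et al. [2018] handle more signals, again with independent worlds.

Dasgupta and Ghosh [2013], Shnayder et al. [2016] and Kong [2020] let each agent answer several independent tasks. They obtain guarantees on equilibrium selection that we do not match. Aznag et al. [2026] and Kong [2026] study exact payment rules based on finitely many independent samples, and the former implement a quadratic score with a random number of them. Mandal et al. [2016] allow tasks that are not identically distributed but keep independence. We know of no earlier minimal mechanism that is exactly truthful under unknown dependence between tasks.

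Witkowski [2009] allows a Markov state whose law the designer knows. Jurca and Faltings [2008] and Faltings et al. [2017] study public polls about a fixed world, show that truthfulness for unrestricted priors is impossible there, and aim at asymptotic accuracy instead. Srinivasan et al. [2023] also publish reports, but elicit probabilities under a common prior.

Several of our tools are borrowed. The audit statistic is the cumulative sum of Page [1954], in the stationary form of Loynes [1962]. Taking expectations in its recursion follows Garsia's [1965] proof of the maximal ergodic theorem. Random thresholds are familiar from differential privacy [Dwork and Roth 2014]. Lemma 5.1 is a version of the recurrence estimator of Morvai et al. [1997]. Section 6 is related to Cover's [1965] averaging argument and to prediction with exponentially small loss [Kapralov and Panigrahy 2011].

## 2. MODEL

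Agents $t=1,2,\dots$ arrive in turn. Agent $t$ privately observes a signal $S_t\in\{1,\dots,m\}$, where $m\ge2$. She also has a *tag* $Z_t$ from a finite set, such as a task category, which both she and the mechanism see. We call $Y_t=(Z_t,S_t)$ her *record*. There are *no tags* if this set has one element.

Before reporting, agent $t$ sees the tags and reports of the previous $\ell_t$ agents. The numbers $0\le\ell_t\le t-1$ are fixed in advance: $\ell_t=0$ keeps reports private and $\ell_t=t-1$ publishes them all. If the others are truthful, her *view* is
$$V_t=(Y_{t-\ell_t},\dots,Y_{t-1},Z_t).$$

An agent's *belief* is a stationary law $P$ for the sequence of records. Beliefs may differ between agents and are unknown to the mechanism. For the analysis we extend $P$ to all integer indices. Recall that $P$ is *ergodic* if every shift-invariant event has probability 0 or 1, and that every stationary law is a mixture of ergodic components.

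A minimal mechanism asks agent $t$ for a report $x_t\in\{1,\dots,m\}$. Her payment is a measurable function of the tags, the reports and independent coin tosses. Let $U_t(r)$ be her payment when she reports $r$ and all others are truthful. Agents maximize expected payment and do not discount.

*Definition 2.1 (Incentive compatibility).* A mechanism is *incentive compatible* for $P$ if
$$E\big[U_t(a)-U_t(r)\mid V_t=v,\ S_t=a\big]\ge0\tag{1}$$
for all $t$, $v$ and $a\ne r$ such that the conditioning event has positive probability. It is *strict at $(t,v)$* if these inequalities are strict for that agent and view.

A truthful agent's report depends on neither her belief nor her view. Hence incentive compatibility for all $P$ makes truthful reporting an ex post subjective equilibrium [Witkowski and Parkes 2012]. Averaging (1) also covers an agent who reads only part of her view, or only a summary of it.

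*Definition 2.2 (Admissible belief).* An ergodic belief is *admissible at $(t,v)$* if:

- $P(V_t=v,S_t=a)>0$ for every signal $a$.
- The conditional law of the other agents' records, given $V_t=v$ and $S_t=a$, is different for different $a$.

A stationary belief is admissible at $(t,v)$ if it puts positive weight on ergodic components that are.

The second condition is stochastic relevance. If it fails, two signals yield the same expected payment for each report, so even a designer who knows $P$ cannot obtain strictness.

## 3. PRELIMINARIES

We recall the known-prior benchmark and two facts about stationary sequences.

### 3.1. The Quadratic Scoring Rule

For a distribution $q$ on a finite set and an outcome $y$ with unit vector $\mathbf e_y$, let
$$R(q,y)=1-\tfrac12\|q-\mathbf e_y\|_2^2\in[0,1].$$
Expanding the squares gives
$$E_{y\sim p}[R(p,y)-R(q,y)]=\tfrac12\|p-q\|_2^2,\qquad |R(q,y)-R(q',y)|\le\|q-q'\|_1.\tag{2}$$

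### 3.2. Classical Peer Prediction

Miller et al. [2005] convert a report into a posterior and score it against other reports. We use a version that scores against all other agents.

Fix $(t,v)$. For a position $s$, let $B_s^k$ list the records at positions $s-\min(k,t-1),\dots,s+k$, omitting $s$. Let $p_a=P(S_t=a\mid V_t=v)$, and let $q_a^k$ be the law of $B_t^k$ given $V_t=v$ and $S_t=a$. Define
$$u_s^*(r)=\sum_{k\ge1}2^{-k}R(q_r^k,B_s^k).$$
The *classical method* pays $u_t^*(x_t)$. By (2), its *margin* is
$$\Delta_t(v)=\min_{a\ne r}E\big[\mathbf 1\{S_t=a\}(u_t^*(a)-u_t^*(r))\mid V_t=v\big]=\min_{a\ne r}\ p_a\sum_{k\ge1}2^{-k-1}\|q_a^k-q_r^k\|_2^2 .$$
We set $\Delta_t(v)=0$ if some $p_a$ vanishes. Note that $\Delta_t(v)\le\min_a p_a$, and that an ergodic belief is admissible at $(t,v)$ exactly when $\Delta_t(v)>0$.

*Example (independent worlds).* List the agents of Witkowski and Parkes [2013] world by world, two per world, with tags "first" and "second" and $\ell_t=0$. With a random phase this is an ergodic belief. Their admissibility condition implies ours for both agents of each world.

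*Example (a drifting poll).* There is one world, whose state $\omega$ lies in a finite set and has a prior $\pi>0$. Before each arrival the state is redrawn from $\pi$ with probability $\alpha\in(0,1)$, and nobody sees when this happens. Signal $a$ has probability $\theta_a(\omega)>0$, and no two of the functions $\theta_a$ are proportional.

Given any view, the law $\rho$ of the current state satisfies $\rho\ge\alpha\pi$. Let $f_a$ be the law of the next signal given the view and $S_t=a$. Bayes' rule gives
$$\frac{f_a(a)-f_r(a)}{p_a}-\frac{f_a(r)-f_r(r)}{p_r}=(1-\alpha)\sum_\omega\rho(\omega)\Big(\frac{\theta_a(\omega)}{p_a}-\frac{\theta_r(\omega)}{p_r}\Big)^2>0 .$$
The distributions $\rho\ge\alpha\pi$ form a compact set, so $\Delta_t(v)$ is bounded away from zero over all $t$ and $v$. This holds however small $\alpha$ is.

### 3.3. Stationary Sequences

Fix $(t,v)$ with $P(V_t=v)>0$. Call position $s$ a *match* if $(Y_{s-\ell_t},\dots,Y_{s-1},Z_s)=v$. Write $P_v$ and $E_v$ for probability and expectation given that $0$ is a match. By stationarity, we may analyze agent $t$ by placing her at position $0$ under $P_v$.

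LEMMA 3.1 (POINCARÉ, KAKUTANI). *[Petersen 1983, Ch. 2] Under $P_v$ there are almost surely infinitely many matches in both directions. Number them $\dots<\sigma_{-1}<\sigma_0=0<\sigma_1<\cdots$. Shifting the records by $\sigma_1$ is invertible and preserves $P_v$. This transformation is ergodic if $P$ is.*

Thus a quantity that is computed in the same way at every match forms a stationary sequence under $P_v$.

LEMMA 3.2 (MAXIMAL INEQUALITY). *[Petersen 1983, Ch. 3] If $X_0,X_1,\dots$ is stationary and nonnegative and $z>0$, then*
$$\Pr\Big(\sup_{J\ge1}\frac1J\sum_{j<J}X_j>z\Big)\le E[X_0]/z .$$

## 4. AUDITING

This section turns any bounded way of scoring agents into an incentive compatible mechanism. Throughout, $(t,v)$ is fixed.

*Definition 4.1 (Scoring scheme).* A *scoring scheme* assigns to each position $s$ and report $r$ a score $u_s(r)\in[0,1]$ by applying one fixed measurable function to $r$ and
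$$(Y_{s-t+1},\dots,Y_{s-1},Y_{s+1},Y_{s+2},\dots).$$
The score must be determined by finitely many records whenever infinitely many matches follow $s$. The *gain from honesty* at $s$, for signals $a\ne r$, is
$$g_s^{ar}=\mathbf 1\{S_s=a\}\big(u_s(a)-u_s(r)\big)\in[-1,1].$$

### 4.1. Mechanism

The parameters are a window length $L\ge1$, a target $\gamma\in(0,1]$ and a default payment $c\in[0,1]$. Put
$$\lambda=\frac{\gamma}{8(L+t)}.$$
Using reports in place of signals, the *audited scheme* treats agent $t$ as follows.

(1) Compute her provisional score $u_t(x_t)$.

(2) Let $\tau_1<\tau_2<\cdots$ be the matches at positions $2t$ and later. For each window of $L$ matches, compute
$$H_j=\min_{a\ne r}\frac1L\sum_{i=0}^{L-1}g^{ar}_{\tau_{j+i}} .$$

(3) Draw a threshold $\xi$ from the exponential distribution with rate $\lambda$. The audit *fails* as soon as $\sum_{j=1}^J(\gamma-H_j)>\xi$ for some $J$.

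(4) If the audit ever fails, replace her score by $c$. Otherwise the score stands.

The audit reads only positions after $t$, so her own report cannot affect it. By Lemma 3.1, the score and each $H_j$ are almost surely known in finite time. On the remaining null event, let the payment be $c$.

With $c=1$ nothing has to be taken back. Draw $\zeta$ uniformly from $[0,1]$, and award a prize of 1 as soon as either the score is found to exceed $\zeta$ or the audit fails. The probability of ever awarding the prize equals the expected payment above.

### 4.2. Analysis

Two effects must be balanced. Audits tend to survive where honesty pays, but survival also depends on signals that are correlated with the agent's own. The random threshold makes the survival probability vary so slowly from one match to the next that the first effect always dominates.

THEOREM 4.2 (AUDIT). *For every scoring scheme, every stationary belief with $P(V_t=v)>0$, and all $a\ne r$,*
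$$E\big[\mathbf 1\{S_t=a\}(U_t(a)-U_t(r))\mid V_t=v\big]\ \ge\ \frac\gamma3\,P(\text{the audit never fails}\mid V_t=v).\tag{3}$$

PROOF. Place the agent at position $0$ and write $g_j=g^{ar}_{\sigma_j}$. From here on, $H_j$ refers to the window $\sigma_j,\dots,\sigma_{j+L-1}$, for every integer $j$. Define
$$M_j=\sup_{J\ge0}\sum_{i=j}^{j+J-1}(\gamma-H_i)\in[0,\infty],\qquad W_j=e^{-\lambda M_j}.$$
By Lemma 3.1, $(g_j,H_j,W_j)$ is a stationary sequence under $P_v$.

The agent's audit starts at the first match $\sigma_D\ge t$, so $1\le D\le t$. Given the records, it survives with probability $\Pr(\xi\ge M_D)=W_D$. The left side of (3) is therefore $E_v[g_0W_D]$.

We have $M_j=\max\{0,\ M_{j+1}+\gamma-H_j\}$. Together with $e^z\ge1+z$ and $|\gamma-H_j|\le2$, this gives
$$W_{j+1}\ge W_j+\lambda W_j(\gamma-H_j),\tag{4}$$
$$e^{-2\lambda}W_j\le W_{j+1}\le e^{2\lambda}W_j.\tag{5}$$
Both also hold if some $M_j$ is infinite, since then every $W_j$ is zero.

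Take expectations in (4). As $E_v[W_1]=E_v[W_0]$, we obtain $\gamma E_v[W_0]\le E_v[W_0H_0]$. The definition of $H_0$ and stationarity then give
$$\gamma E_v[W_0]\ \le\ \frac1L\sum_{i=0}^{L-1}E_v[W_0\,g_i]\ =\ \frac1L\sum_{i=0}^{L-1}E_v[W_{-i}\,g_0].\tag{6}$$

For $0\le i<L$, the indices $-i$ and $D$ are at most $L+t$ apart. By (5), $W_{-i}$ and $W_D$ are within a factor $e^{\gamma/4}$ of each other. Since $e^{\gamma/4}-1\le\gamma/3$ and $e^{-\gamma/4}\ge3/4$,
$$|W_{-i}-W_D|\le\tfrac\gamma3W_D,\qquad W_0\ge\tfrac34W_D.\tag{7}$$
Substituting into (6) and using $|g_0|\le1$ yields
$$E_v[g_0W_D]\ \ge\ \big(\tfrac34-\tfrac13\big)\gamma\,E_v[W_D]\ \ge\ \tfrac\gamma3E_v[W_D].\qquad\square$$

The next lemma shows that the audit rarely disturbs a scheme that works.

LEMMA 4.3. *For every stationary belief and every $\delta>\gamma$,*
$$P(\text{the audit fails}\mid V_t=v)\le\frac\gamma4+\frac{E_v[(\delta-H_0)^+]}{\delta-\gamma}.$$

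PROOF. Since $W_D\ge e^{-\gamma/4}W_0$, the failure probability $1-E_v[W_D]$ is at most $\gamma/4+P_v(M_0>0)$. If $M_0>0$, then for some $J$ the average of $H_0,\dots,H_{J-1}$ is below $\gamma$. The corresponding average of $(\delta-H_j)^+$ then exceeds $\delta-\gamma$, and Lemma 3.2 applies. □

Uninformative reports, on the other hand, are always caught.

COROLLARY 4.4. *Suppose that the tags and reports, truthful or not, form a stationary sequence. Suppose that, given view $v$, some report of agent $t$ has probability zero or two of her reports induce the same law on the other agents' tags and reports. Then her audit fails almost surely.*

PROOF. Apply Theorem 4.2 to the law of the reported sequence. If $a$ has probability zero, the left side of (3) vanishes. If $a$ and $r$ induce the same law, the left sides for $(a,r)$ and $(r,a)$ cannot both be positive. Either way the survival probability is zero. □

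Thus $c=0$ pays nothing to a population that always gives the same answer or answers by independent tosses of the same die. The choice $c=1$ gives up this protection in exchange for never reclaiming a payment. Individual incentives do not depend on $c$.

## 5. THE AUDITED EMPIRICAL MECHANISM

We now audit the classical method, with its posteriors replaced by frequencies taken from later agents whose recent history was the same.

### 5.1. Mechanism

For agent $t$ with view $v$, the *Audited Empirical Mechanism* takes the following steps.

(1) Receive her report $x_t$. Then draw a *level* $n=t^2+i$, where $i\ge1$ has probability $2^{-i}$.

(2) Define a scoring scheme at each position $s$:

  (a) Take the first $n$ matches at positions $s+t$ and later.

  (b) Let $\hat q_r^k$ be the empirical distribution of $B_{s'}^k$ over those of these matches $s'$ at which $r$ was reported. Use the uniform distribution if there are none.

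  (c) Set $u_s(r)=\sum_{k=1}^n2^{-k}R(\hat q_r^k,B_s^k)$.

(3) Pay her by the audited version of this scheme, with $L=n$ and $\gamma=1/n$.

Steps (a) and (b) read only positions after $s$, so the scheme satisfies Definition 4.1.

### 5.2. Analysis

Truthfulness comes from Theorem 4.2. It remains to show that the audit usually survives. When all reports are public, the view changes and lengthens with $t$, so we need frequencies to converge uniformly in the length of the view. This is the purpose of the first of two lemmas.

For fixed $k$, let $\mu$ be the law of $(Y_{-k},\dots,Y_k)$ under $P_v$. Let $\hat\mu_n$ be the empirical distribution of the corresponding windows around $\sigma_0,\dots,\sigma_{n-1}$, and put
$$e_{n,k}(v)=E_v\|\hat\mu_n-\mu\|_1 .$$
Write $V^\ell=(Y_{-\ell},\dots,Y_{-1},Z_0)$.

LEMMA 5.1. *If $P$ is ergodic, then for every $k$,*
$$\lim_{n\to\infty}\ \sup_{\ell\ge0}E\big[e_{n,k}(V^\ell)\big]=0.$$

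PROOF. For a fixed $\ell$ there are finitely many views, and $e_{n,k}(v)\to0$ for each of them by Lemma 3.1 and the ergodic theorem. It suffices to give a bound that is small whenever both $\ell$ and $n$ are large.

Fix one of the finitely many words of length $2k+1$, and let $f_s$ indicate that $(Y_{s-k},\dots,Y_{s+k})$ equals this word. Let $\mathcal F_s$ be generated by $Z_s$ and all records before $s$, and let $\varphi_s=E[f_s\mid\mathcal F_s]$.

The $\sigma_j$ with $j\ge0$ are stopping times. Under $P_v$, the variable $d_j=f_{\sigma_j}-\varphi_{\sigma_j}$ has mean zero given $\mathcal F_{\sigma_j}$, and $d_i$ is $\mathcal F_{\sigma_j}$-measurable when $j>i+k$. Hence $E_v[d_id_j]=0$ for $|i-j|>k$. As $|d_j|\le1$,
$$E_v\Big|\frac1n\sum_{j<n}d_j\Big|\le\sqrt{\frac{2k+1}n}.$$
By Lemma 3.1, each $\varphi_{\sigma_j}$ has the law of $\varphi_0$ under $P_v$. Therefore
$$E_v\Big|\frac1n\sum_{j<n}f_{\sigma_j}-E_v[f_0]\Big|\le\sqrt{\frac{2k+1}n}+E_v\big|\varphi_0-E_v[f_0]\big| .$$
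Averaged over $v=V^\ell$, the last term is $E\big|\varphi_0-E[f_0\mid V^\ell]\big|$. It tends to zero as $\ell\to\infty$ by the martingale convergence theorem. Summing over words gives the required bound. □

LEMMA 5.2. *Suppose $\Delta_t(v)\ge\delta>0$ and $n\ge\max(t^2,k)$. Put*
$$\eta=2^{-k}+\frac2\delta\Big(e_{n,k}(v)+\frac2{\sqrt n}\Big).$$
*Then at level $n$,*
$$E_v\max_r|u_0(r)-u_0^*(r)|\le\eta\qquad\text{and}\qquad E_v[(\delta-H_0)^+]\le4\eta .$$

PROOF. The score $u_0$ uses the matches $\sigma_D,\dots,\sigma_{D+n-1}$, where $D\le t$. Their windows have an empirical distribution $\tilde\mu$ with $\|\tilde\mu-\hat\mu_n\|_1\le2t/n\le2/\sqrt n$. Let $\tilde p_r$ be the frequency of signal $r$ at these matches. For $k'\le k$,
$$p_r\|\hat q_r^{k'}-q_r^{k'}\|_1\le|p_r-\tilde p_r|+\|\tilde p_r\hat q_r^{k'}-p_rq_r^{k'}\|_1\le2\|\tilde\mu-\mu\|_1 .$$
This also holds if $\tilde p_r=0$. We have $p_r\ge\delta$, and the terms with $k'>k$ contribute at most $2^{-k}$ to $|u_0(r)-u_0^*(r)|$. The first claim now follows from (2).

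For the second, replace $u$ by $u^*$ in the definition of $H_0$. By the first claim and stationarity, this changes $H_0$ by at most $2\eta$ in expected absolute value. Each resulting gain is within $2^{-k}$ of a function of the window of radius $k$ that is bounded by 1. So, for all pairs $(a,r)$ at once, the average gain over $\sigma_0,\dots,\sigma_{n-1}$ is within $2^{1-k}+\|\hat\mu_n-\mu\|_1$ of its expectation. The least of these expectations is $\Delta_t(v)\ge\delta$. Hence
$$E_v[(\delta-H_0)^+]\le2\eta+2^{1-k}+e_{n,k}(v)\le4\eta.\qquad\square$$

THEOREM 5.3. *For every number of signals, every disclosure rule $(\ell_t)$ and every $c\in[0,1]$, the Audited Empirical Mechanism has the following properties.*

*(a) It is incentive compatible for every stationary belief.*

*(b) It is strict at $(t,v)$ for every belief that is admissible at $(t,v)$.*

*(c) Let $P$ be ergodic, let $\delta>0$, and let $A_t$ be the event $\Delta_t(V_t)\ge\delta$. As $t\to\infty$,*
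$$P(A_t\text{ and agent }t\text{'s audit fails})\to0,\qquad E\Big[\mathbf 1_{A_t}\max_r|U_t(r)-u_t^*(r)|\Big]\to0 .$$

PROOF. (a) The level is independent of the records, and Theorem 4.2 applies at every level.

(b) If $\Delta_t(v)\ge\delta$ and $n\ge\max(t^2,k,2/\delta)$, then Lemmas 4.3 and 5.2 give
$$P(\text{the audit fails}\mid V_t=v,\ \text{level }n)\le\frac1{4n}+\frac{8\eta}\delta.\tag{8}$$
Let $P$ be ergodic and admissible at $(t,v)$, and take $\delta=\Delta_t(v)$. By Lemma 5.1, choosing $k$ large and then $n$ large makes the right side of (8) less than 1. Every level above $t^2$ has positive probability. So with positive probability the view is $v$ and the audit survives.

The same then holds for any mixture that gives positive weight to such beliefs. Averaging (3) over the levels shows that all inequalities (1) at $(t,v)$ are strict.

(c) Fix $k$, and average (8) over the levels and over the views with $\Delta_t(v)\ge\delta$. Every level exceeds $t^2$, so by Lemma 5.1 the average of $e_{n,k}(V_t)$ tends to zero, whatever $\ell_t$ is. The first quantity in (c) therefore has limit superior at most $8\cdot2^{-k}/\delta$.

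If the audit survives then $U_t(r)=u_t(r)$, and in any case $|U_t(r)-u_t^*(r)|\le1$. By Lemma 5.2, the second quantity has limit superior at most $2^{-k}+8\cdot2^{-k}/\delta$. Letting $k\to\infty$ proves both limits. □

Part (a) holds from the first agent onward and never requires the estimates to be accurate. An agent who thinks that they will mislead the mechanism also thinks that her score is likely to be voided, and what remains of her incentive still favors the truth.

In the drifting poll, $A_t$ always holds once $\delta$ is small enough. Every voter then strictly prefers the truth, even with all earlier votes on display, and payments converge to those of a designer who knows $\pi$, $\theta$ and $\alpha$.

## 6. LIMITS AND FINITE STREAMS

### 6.1. Payments Cannot Be Made Final

One might hope to delay payment until the data look good enough and then settle for good. Say that a mechanism *closes* agent $t$'s account under $P$ if, for each of her reports, it almost surely stops after finitely many truthful reports by others and fixes her payment. The stopping time may depend on the reports and on coin tosses, and it may have infinite mean.

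THEOREM 6.1. *Suppose there are no tags. Let a minimal mechanism give agent $t$ bounded payments and satisfy her constraints (1) for every ergodic belief that is admissible at all her views. If it satisfies her constraints and closes her account under a stationary belief $P$, then under $P$ all her constraints hold with equality.*

PROOF. Rescale payments to $[0,1]$ and let
$$G=U_t(S_t)-\frac1m\sum_rU_t(r)\in[-1,1].$$
Under any belief, $E[G]$ is a combination of the left sides of (1) with positive coefficients. Suppose for a contradiction that $\Gamma=E_P[G]>0$.

Choose $K\ge t$ such that, with probability at least $1-\Gamma/8$ under $P$, all $m$ payments $U_t(r)$ are final once the first $K$ agents have reported. If a law $Q$ agrees with $P$ on $(S_1,\dots,S_K)$, then
$$E_Q[G]\ge\Gamma-2\cdot\tfrac\Gamma8=\tfrac34\Gamma.\tag{9}$$

We construct a belief in which the stretches typical of $P$ are slightly *less* common than chance. Take an integer $N\ge8K/\Gamma$, and consider three laws on words of length $N$:

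- $\nu_0$ is uniform.
- $\nu_1$ is the law of $N$ consecutive signals under $P$.
- $\nu_2$ is the equal mixture of $\nu_0$ and a uniformly chosen constant word.

For $\varepsilon=m^{-N}$ and $\kappa\in(0,1]$, put
$$\beta=(1-\kappa)\big((1+\varepsilon)\nu_0-\varepsilon\nu_1\big)+\kappa\nu_2 .$$
Since $\varepsilon\nu_1\le\nu_0$, this is a probability distribution with full support. Cut the integers into blocks of length $N$ with a uniformly random offset, and fill the blocks independently from $\beta$. The resulting belief $P_\kappa$ is stationary and ergodic.

With the laws of the other blocks held fixed, $E[G]$ is linear in the law of the block containing $t$. Under $\nu_0$ it is zero, because $S_t$ is then uniform and independent of all other signals. Under $\nu_2$ it is at most 1. Under $\nu_1$, the block contains positions $1,\dots,K$ for all but a fraction $K/N$ of the offsets, so (9) gives a value of at least $\frac34\Gamma-2K/N\ge\Gamma/2$. Thus
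$$E_{P_\kappa}[G]\le-(1-\kappa)\varepsilon\Gamma/2+\kappa ,$$
which is negative for all small $\kappa$. For such $\kappa$, one of her constraints fails.

It remains to find a small $\kappa$ for which $P_\kappa$ is admissible. At $\kappa=1$, condition on any view $v$ and on $S_t$. With positive probability, $t$ and $t+1$ lie in one block that was drawn as a constant word. Otherwise $S_{t+1}$ is uniform. Hence, for $a\ne r$,
$$P_1(S_{t+1}=a\mid v,S_t=a)>\tfrac1m\ge P_1(S_{t+1}=a\mid v,S_t=r).$$
For general $\kappa$, the difference of these two probabilities is a polynomial in $\kappa$ once denominators are cleared. It is nonzero at $\kappa=1$, so it has finitely many roots. There are finitely many triples $(v,a,r)$, so $P_\kappa$ is admissible at every view for all but finitely many $\kappa$. This is a contradiction. □

Properties (a) and (b) of Theorem 5.3 thus require an account that can stay open. Our mechanism needs at most one adjustment to it.

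### 6.2. Finite Streams

When the stream ends after $N$ agents, exactness is lost. The error can nevertheless be made almost exponentially small, with no assumption on the signals.

Let there be no tags, let reports be private, and let $u_s(r)\in[0,1]$ be any scores that depend only on reports after $s$. Define $g_s^{ar}$ as before for $1\le s\le N$, and as zero otherwise. Put $\lambda=\gamma/(8L)$ and $M_{N+1}=\gamma N$. For $j\le N$, put
$$H_j=\min_{a\ne r}\frac1L\sum_{i=0}^{L-1}g_{j+i}^{ar},\qquad M_j=\max\{0,\ M_{j+1}+\gamma-H_j\}.$$
With $W_j=e^{-\lambda M_j}$, agent $s$ is paid $U_s(x_s)=W_{s+1}u_s(x_s)$. The factor $W_{s+1}$ does not depend on her report.

THEOREM 6.2. *For every sequence of signals and all $a\ne r$,*
$$\sum_{s:\,S_s=a}\big(U_s(a)-U_s(r)\big)\ge-\frac{8L}\gamma\exp\Big(-\frac{\gamma^2N}{8L}\Big).\tag{10}$$
*For every $\delta>\gamma$, the number of agents with $W_{s+1}<1$ is at most*
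$$1+\frac{\gamma N+\sum_{j=2}^N(\delta-H_j)^+}{\delta-\gamma}.$$

PROOF. Inequalities (4) and (5) still hold. Summing (4) over $j=2-L,\dots,N$ gives
$$\gamma\sum_jW_j-\frac{W_{N+1}}\lambda\ \le\ \sum_jW_jH_j\ \le\ \sum_{s=1}^Ng_s^{ar}\,\frac1L\sum_{i=0}^{L-1}W_{s-i}.$$
As in (7), we have $|W_{s-i}-W_{s+1}|\le\frac\gamma3W_{s+1}$ and $W_s\ge\frac34W_{s+1}$. Hence $\sum_sg_s^{ar}W_{s+1}\ge-W_{N+1}/\lambda$, which is (10).

If $M_j>0$, then $M_j-M_{j+1}\le(\delta-H_j)^+-(\delta-\gamma)$. If $M_j=0$, then $M_j-M_{j+1}\le0$. Summing over $j=2,\dots,N$ and using $M_2-M_{N+1}\ge-\gamma N$ bounds the number of $j\le N$ with $M_j>0$. Agent $N$ accounts for the additional 1. □

For instance, take the scheme of Section 5.1 for $t=1$ at level $n=\lceil\ln N\rceil$, with $L=n$ and $\gamma=1/n$, and give score zero to the last $2n$ agents. The error in (10) is then $\exp(-\Omega(N/\log^3N))$. It bounds the ex ante gain from reporting $a$ as $r$ for an agent who regards her position as uniformly random, under any joint distribution of signals. Under an ergodic belief with $\Delta_1>0$, Lemmas 5.1 and 5.2 show that the expected fraction of reduced scores tends to zero.

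The exponent is optimal up to the logarithms. For any mechanism, the left sides of (10) sum to zero over all $m^N$ sequences and all pairs $(a,r)$. If one of them is at least 1, another is therefore at most $-m^{-N-2}$.

### 6.3. A World That Never Changes

A poll with a fixed state is a mixture of independent and identically distributed sequences, so it is not admissible in our sense. Witkowski and Parkes [2013] posed their question for this case. Their binary model comes with a *belief change bound*
$$b\le\min\{p(h)-p(h|l),\ p(h|h)-p(h)\},$$
where $p(h)$ is the prior probability of a high signal and $p(h|s)$ is the probability that a peer's signal is high given one's own signal $s$. The usual argument from identical posteriors [Faltings et al. 2017] yields the exact threshold.

PROPOSITION 6.3. *Consider one fixed world with at least two agents and private reports. There is a minimal mechanism that is strictly truthful for all their priors with belief change bound $b$ if and only if $b>\frac32-\sqrt2$.*

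PROOF. Their Lemma 5.2 states that $p(h|h)\ge2\sqrt b-b$, and by symmetry the same holds for $p(l|l)$. If $b>\frac32-\sqrt2$, both exceed $\frac12$, so paying for agreement with one peer is strictly truthful.

Conversely, choose $x\in(0,\frac12)$ with $2x(1-x)=1-1/\sqrt2$. Let a high signal have probability $x$ or $1-x$, with prior weights $1-x$ and $x$ respectively. Then $p(h)=1-1/\sqrt2$, $p(h|h)=\frac12$ and $p(h)-p(h|l)=\frac32-\sqrt2$. This prior satisfies every bound $b\le\frac32-\sqrt2$, and after a high signal its two states are equally likely.

The prior with the weights exchanged satisfies the same bounds and gives the same posterior after a low signal. Agents in these two situations rank the reports identically, so they cannot both strictly prefer the truth. □

Additional voters thus do not help in a fixed world. In the drifting poll, any positive rate of drift removes the need for a belief change bound.

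## 7. CONCLUSION

Minimal peer prediction with subjective priors needs neither independent worlds nor hidden reports. Stationarity suffices for exact truthfulness, at no asymptotic loss relative to the classical method. The price is an account that may remain open, and Theorem 6.1 shows that every bounded mechanism must pay it.

The result has limitations. Agents are patient and report only once. Early agents may have very small incentives, and the wait for a long view to recur can be exponential in its length. Two questions seem most important. One is whether truthful reporting can also be made the best-paid equilibrium under all stationary beliefs. The other is whether auditing extends to agents who report many times and can therefore influence their own audits.
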